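# Almost Sure Convergence of the Relaxed Randomized Kaczmarz Algorithm: Exact Criteria and the Critical Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Zhou (2015) characterized the step sizes $\eta_t$ for which the relaxed randomized Kaczmarz algorithm with noisy data in $\mathbb R^d$ converges in expectation. We characterize almost sure convergence. In $\mathbb R^d$ our criterion holds under their hypotheses, for every step size sequence and every distribution. In a Hilbert space, where a least squares solution need not exist, we give a criterion for every compactly supported distribution of measurement vectors and all nonincreasing step sizes with some polynomial decay. We then find the exact price of infinite dimension. Nonincreasing step sizes give almost sure convergence for all problems with $p$-integrable sample values and approximation error $o(\lambda^\beta)$ if and only if $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-\max\{1/p,\,(1-\beta)/(3-\beta)\}})$. For bounded sample values and no further assumption, $\eta_t=\eta_1t^{-\theta}$ works exactly when $1/3\le\theta\le1$.

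**Keywords:** randomized Kaczmarz algorithm, online learning, almost sure convergence, strong universal consistency, step sizes

## 1. Introduction

The method of Kaczmarz (1937) solves a linear system by projecting onto one equation at a time. With randomly selected equations and exact data, it converges exponentially in expectation (Strohmer and Vershynin, 2009) and almost surely (Chen and Powell, 2012). With noisy data, full projections only reach a neighborhood of the solution (Needell, 2010), so the steps have to be shortened.

**Definition 1** *Let $H$ be a separable real Hilbert space with unit sphere $X$. Let $z_t=(\psi_t,y_t)$, $t\in\mathbb N$, be independent with a common law $\rho$ on $X\times\mathbb R$ such that $\mathbb E y^2<\infty$. Given $x_1\in H$ and deterministic step sizes $0<\eta_t\le2$, the relaxed randomized Kaczmarz algorithm is*
$$x_{t+1}=x_t+\eta_t\{y_t-\langle x_t,\psi_t\rangle\}\psi_t. \tag{1}$$

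For $H=\mathbb R^d$ and data that no linear function fits exactly, the main theorem of Lin and Zhou (2015, Theorem 3) says that (1) converges in mean square to a least squares solution if and only if
$$\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_t\eta_t=\infty. \tag{2}$$
Condition (2) does not decide whether an actual run of the algorithm converges. On that question their Theorem 6 gives a sufficient condition: bounded $y$ and $\eta_t=\eta_1t^{-\theta}$ with $1/2\le\theta\le1$ and small $\eta_1$.

More is known from stochastic approximation in finite dimension. Li (1994) showed that the scalar Robbins–Monro procedure with i.i.d. errors and steps $t^{-1/p}$ converges almost surely exactly when the errors have a $p$-th moment. Steps of order $o(1/\log t)$ can be used with sub-Gaussian noise (Benaïm, 1999). Recently, Nguyen et al. (2026) proved that nonincreasing, nonsummable steps with $\sum_t\eta_t^p<\infty$ suffice for multiplicative noise with $p$ moments. There are also necessary and sufficient conditions on the realized noise path (Kushner and Clark, 1978; Wang et al., 1996), which leave open which step sizes and distributions satisfy them.

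This paper has two goals. The first is to replace (2) by a deterministic condition that is necessary and sufficient for almost sure convergence, with no added hypothesis. The second is to treat infinite dimension without assuming that a least squares solution exists. This is the extension to general kernels proposed by Lin and Zhou (2015, Section 3), and it turns out to have an obstruction that is absent in $\mathbb R^d$.

## 2. Main Results

Let $\rho_X$ be the law of $\psi$, $C=\mathbb E[\psi\otimes\psi]$ its covariance operator, and $f_\rho(\psi)=\mathbb E[y|\psi]$. Put $f_x=\langle x,\cdot\rangle$ and $\mathcal E(f)=\mathbb E(y-f(\psi))^2$. Let $\mathcal H$ be the closure of $\{f_x:x\in H\}$ in $L^2_{\rho_X}$, and let $f_{\mathcal H}$ be the orthogonal projection of $f_\rho$ onto $\mathcal H$. The error of $x\in H$ is measured by
$$\mathcal R(x)=\mathcal E(f_x)-\mathcal E(f_{\mathcal H})=\|f_x-f_{\mathcal H}\|^2_{L^2_{\rho_X}}.$$

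When $H=\mathbb R^d$, let $x^*$ be the minimizer of $\mathcal R$ nearest to $x_1$ and $\lambda_r$ the least positive eigenvalue of $C$. Almost surely $x_t-x^*\perp\ker C$, so
$$\lambda_r\|x_t-x^*\|^2\le\mathcal R(x_t)\le\|x_t-x^*\|^2 .$$
Thus $\mathcal R(x_t)\to0$ means $x_t\to x^*$ in this case.

Write $\tau_t=\eta_1+\dots+\eta_t$ and $Y=1+|y|$. When $\tau_t\to\infty$, divide time into the blocks $B_n=\{t:n-1<\tau_t\le n\}$. For $\varepsilon>0$ define
$$L_n(\varepsilon,s)=\sum_{t\in B_n}\log\mathbb E\cosh\big(s\min\{\eta_tY/\varepsilon,1\}\big),\qquad s_n(\varepsilon)=\sup\{s\ge0:L_n(\varepsilon,s)\le s\}.$$
The value $s_n(\varepsilon)=\infty$ is allowed. Our first result is proved in Section 4.

**Theorem 2** *Let $H=\mathbb R^d$ and $\mathcal E(f_{\mathcal H})>0$. Then $x_t\to x^*$ almost surely if and only if $\sum_t\eta_t=\infty$ and*
$$\sum_{t=1}^\infty\mathbb P(\eta_tY>\varepsilon)+\sum_{n=1}^\infty e^{-s_n(\varepsilon)}<\infty\qquad\text{for every }\varepsilon>0. \tag{3}$$
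*If $\sum_t\eta_t=\infty$ and (3) fails, then $\mathbb P(x_t\to x^*)=0$.*

The first series excludes single large updates, and the second excludes accumulations of small ones. Both depend only on the step sizes and the law of $|y|$. In infinite dimension the geometry of $\rho$ matters as well. It enters through the following deterministic sequence.

**Definition 3** *Let $\operatorname{clip}(a)=\max\{-1,\min\{a,1\}\}$. The clipped mean iteration is given by $\bar x_1=x_1$ and $\bar x_{t+1}=\Phi_t(\bar x_t)$, where*
$$\Phi_t(x)=x+\int\operatorname{clip}\big(\eta_t(y-\langle x,\psi\rangle)\big)\,\psi\,d\rho .$$

Clipping plays the role of the truncation in Kolmogorov's three-series theorem. For the necessity part of our second result we assume that
$$\|C^{1/2}\psi\|\ge\kappa\quad\text{almost surely, for some }\kappa>0. \tag{4}$$
The function $\|C^{1/2}\psi\|^2=\int\langle\psi,\psi'\rangle^2d\rho_X(\psi')$ is continuous and positive on the support of $\rho_X$. Hence (4) holds whenever this support is compact. The next theorem is proved in Section 5.

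**Theorem 4** *Let $\{\eta_t\}$ be nonincreasing with $\eta_t=O(t^{-\theta})$ for some $\theta>0$. Assume $\mathcal E(f_{\mathcal H})>0$ and (4). Then $\mathcal R(x_t)\to0$ almost surely if and only if $\sum_t\eta_t=\infty$ and*
$$\sum_{t=1}^\infty\rho\big\{(\psi,y):\ \eta_t|y-\langle\bar x_t,\psi\rangle|>\varepsilon\big\}<\infty\qquad\text{for every }\varepsilon>0. \tag{5}$$
*If (5) fails, then $\mathbb P(\mathcal R(x_t)\to0)=0$. The sufficiency part needs neither $\mathcal E(f_{\mathcal H})>0$ nor (4).*

Our third result, proved in Section 6, describes the step sizes that work for a whole class of problems. Define the approximation error relative to $f_{\mathcal H}$ by
$$\mathcal D(\lambda)=\inf_{x\in H}\{\mathcal R(x)+\lambda\|x\|^2\}.$$
For $2\le p\le\infty$ and $0\le\beta<1$, let $\mathcal P(p,\beta)$ be the class of all $\rho$ with $y\in L^p$ and $\mathcal D(\lambda)=o(\lambda^\beta)$ as $\lambda\to0$. The condition on $\mathcal D$ is automatic for $\beta=0$. It holds for every $\beta<1$ when $\mathcal R$ has a minimizer.

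**Theorem 5** *Let $H$ be infinite dimensional, $x_1\in H$, and let $\{\eta_t\}$ be any nonincreasing step size sequence. Then $\mathcal R(x_t)\to0$ almost surely for every $\rho\in\mathcal P(p,\beta)$ if and only if*
$$\sum_t\eta_t=\infty\quad\text{and}\quad\eta_t=O(t^{-\theta^*}),\qquad\text{where }\ \theta^*=\max\Big\{\frac1p,\ \frac{1-\beta}{3-\beta}\Big\}. \tag{6}$$
*If $t^{(1-\beta)/(3-\beta)}\eta_t$ is unbounded, then $\mathbb P(\mathcal R(x_t)\to0)=0$ for some compactly supported $\rho\in\mathcal P(\infty,\beta)$ with $|y|\le1$ and $f_{\mathcal H}=f_\rho$. This $\rho$ can be chosen noisy or noise-free.*

Three examples illustrate the results.

**Example 1** Let $H=\mathbb R^d$, let $y$ be bounded with $\mathcal E(f_{\mathcal H})>0$, and take $\eta_t=\log^{-a}(t+2)$ with $a>0$. Then $|B_n|\sim\log^an$, and $\eta_t\sim\log^{-a}n$ on $B_n$. The bounds $u-\log2\le\log\cosh u\le u^2/2$ give
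$$c_\varepsilon\log^an\le s_n(\varepsilon)\le2\varepsilon\log^an$$
for $\varepsilon\le1/2$ and large $n$, with some $c_\varepsilon>0$. So $x_t\to x^*$ with probability one if $a>1$ and with probability zero if $a\le1$. Condition (2) holds in both cases.

**Example 2** With the same $\rho$, suppose that $B_n$ contains one step of size $\gamma_n\to0$ and that its other steps are at most $1/n$. Then $L_n(\varepsilon,s)\le K_\varepsilon(\gamma_ns+s^2/n)$ for a constant $K_\varepsilon$. Hence (3) holds, however slowly $\gamma_n$ decays. No condition of the form $\sum_t\eta_t^p<\infty$ or $\eta_t=o(1/\log t)$ is necessary.

**Example 3** Let $\eta_t=\eta_1t^{-\theta}$ with $0<\theta\le1$. If $\mathcal R$ has a minimizer, Theorem 5 gives almost sure convergence whenever $\mathbb E|y|^{1/\theta}<\infty$. In $\mathbb R^d$ with $\mathcal E(f_{\mathcal H})>0$, this moment is also necessary, by (3). Over all $\rho$ with $y\in L^p$ in infinite dimension, the exact range is $1/\min\{p,3\}\le\theta\le1$. Moments beyond the third no longer help.

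## 3. Connections to Learning Theory

Let $K$ be a Mercer kernel on a compact metric space, normalized by $K(u,u)=1$. Take $H$ to be its reproducing kernel Hilbert space and $\psi_t=K(\cdot,u_t)$. Then (1) is unregularized online kernel least squares, and $\mathcal R$ is its excess generalization error. The support of $\rho_X$ is compact, so (4) holds. The case $\beta=0$ of Theorem 5 characterizes strong universal consistency, meaning almost sure convergence to the least possible error over $H$ for all distributions with $y\in L^p$.

Convergence in expectation has been studied extensively in this setting. Ying and Pontil (2008) proved it for $\eta_t=\eta_1t^{-\theta}$ with any $0<\theta<1$, when $\eta_1$ is small and $f_{\mathcal H}=f_\rho$. Theorem 5 shows that this cannot be strengthened to almost sure convergence for $\theta<1/3$. Guo et al. (2022) derived rates for Kaczmarz algorithms in Hilbert spaces. In another direction, Lei and Zhou (2020) extended the characterization (2) to online mirror descent.

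Almost sure convergence with regularization was obtained by Tarrès and Yao (2014). Without regularization, the closest result we know is that of Lei et al. (2018). It covers general smooth convex losses, and it requires $\sum_t\eta_t^2<\infty$, a minimizer in $H$, and, for least squares, bounded $y$. For least squares with nonincreasing steps, Theorems 4 and 5 remove these three requirements and give converses. The exponent $1/3$ also occurs in that paper, but in a sufficient condition for convergence in expectation. The results of Nguyen et al. (2026) concern $\mathbb R^d$ and assume that a solution exists. The second exponent in (6) comes from problems without one.

## 4. Convergence in Euclidean Spaces

We begin with notation valid for every $H$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $z_1,\dots,z_{t-1}$, and set
$$\xi_t=y_t-\langle x_t,\psi_t\rangle,\qquad \chi_t=\xi_t\psi_t-\mathbb E_t[\xi_t\psi_t],\qquad A_t=I-\eta_t\psi_t\otimes\psi_t .$$
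Then $\|A_t\|\le1$, $\|C\|\le1$ and $\mathbb E_t\xi_t^2=\mathcal E(f_{\mathcal H})+\mathcal R(x_t)$.

The map $C^{1/2}x\mapsto f_x$ extends to an isometry of $(\ker C)^\perp$ onto $\mathcal H$. Let $g$ be the preimage of $f_{\mathcal H}$. Then $\mathcal R(x)=\|C^{1/2}x-g\|^2$ and $\mathbb E[y\psi]=C^{1/2}g$. With $u_t=C^{1/2}x_t-g$ we obtain
$$\mathcal R(x_t)=\|u_t\|^2,\qquad \mathbb E_t[\xi_t\psi_t]=-C^{1/2}u_t,\qquad u_{t+1}=(I-\eta_tC)u_t+\eta_tC^{1/2}\chi_t. \tag{7}$$

The first lemma adapts the necessity argument of Lin and Zhou (2015).

**Lemma 6** *If $\mathcal E(f_{\mathcal H})>0$ and $\mathcal R(x_t)\to0$ almost surely, then $\sum_t\eta_t=\infty$.*

**Proof** Suppose $\sum_t\eta_t<\infty$. Since $x_{t+1}=A_tx_t+\eta_ty_t\psi_t$, we have $\sup_t\|x_t\|\le\|x_1\|+\sum_t\eta_t|y_t|\in L^2$. Dominated convergence gives $\mathbb E\mathcal R(x_t)\to0$.

Choose $s$ with $\eta_t\le1/2$ for $t\ge s$. By (7),
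$$\mathbb E\mathcal R(x_{t+1})\ge(1-\eta_t)^2\,\mathbb E\mathcal R(x_t)+\eta_t^2\,\mathbb E\|C^{1/2}\chi_t\|^2,\qquad t\ge s.$$
If $\mathbb E\mathcal R(x_s)=0$, then $\chi_s=(y_s-f_{\mathcal H}(\psi_s))\psi_s$. The last term is then positive at $t=s$, because $C^{1/2}\psi\ne0$ almost surely. So $\mathbb E\mathcal R(x_{s+1})>0$ in every case. As $\prod_{t>s}(1-\eta_t)^2>0$, we get $\liminf_t\mathbb E\mathcal R(x_t)>0$, a contradiction. ■

For the rest of this section, $H=\mathbb R^d$ and $\sum_t\eta_t=\infty$. Note that $\sum_{t\in B_n}\eta_t\le3$. For a sequence $\{v_t\}$ put
$$M_n(v_t)=\max_{k\in B_n}\Big\|\sum_{t\in B_n,\ t\le k}v_t\Big\|,$$
with the value $0$ if $B_n$ is empty. The reduction to such block sums follows Kushner and Clark (1978). Testing block sums by truncated exponential moments is an idea from the criterion of Nagaev (1972) for the strong law of large numbers.

**Lemma 7** *Assume (3). Then $\eta_t\to0$. Moreover, if $\phi$ is a real function with $\mathbb E\phi(z)=0$ and $|\phi(z)|\le KY$ for a constant $K$, then $M_n(\eta_t\phi(z_t))\to0$ almost surely.*

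**Proof** The first claim follows from the first series in (3), since $Y\ge1$.

For the second we may take $K=1$. Fix $\varepsilon>0$ and let $U_t=\varepsilon^{-1}\eta_t\phi(z_t)\mathbf 1\{\eta_tY_t\le\varepsilon\}$, where $Y_t=1+|y_t|$. Let $U_t'$ be an independent copy of $U_t$. By Jensen's inequality and the convexity of $\cosh$,
$$\mathbb Ee^{\pm s(U_t-\mathbb EU_t)/2}\le\mathbb E\cosh\big(s(U_t-U_t')/2\big)\le\mathbb E\cosh(sU_t).$$
Since $|U_t|\le\min\{\eta_tY_t/\varepsilon,1\}$, Doob's inequality gives
$$\mathbb P\big(M_n(U_t-\mathbb EU_t)>4\big)\le\inf_{s\ge0}2e^{-2s+L_n(\varepsilon,s)}\le2e^{-s_n(\varepsilon)}.$$
Also $\varepsilon\sum_{t\in B_n}|\mathbb EU_t|\le3\max_{t\in B_n}\mathbb E[Y\mathbf 1\{\eta_tY>\varepsilon\}]\to0$. By (3) and the Borel–Cantelli lemma, almost surely $\eta_tY_t\le\varepsilon$ for all large $t$, and $\limsup_nM_n(\eta_t\phi(z_t))\le4\varepsilon$. ■

**Proof of Theorem 2** By Lemma 6 it remains to treat $\sum_t\eta_t=\infty$. Put $r_t=x_t-x^*$ and $\zeta_t=(y_t-\langle x^*,\psi_t\rangle)\psi_t$. The $\zeta_t$ are i.i.d. and centered, $\mathbb E\|\zeta_t\|^2=\mathcal E(f_{\mathcal H})>0$, and
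$$r_{t+1}=A_tr_t+\eta_t\zeta_t. \tag{8}$$

*Necessity.* Suppose $\mathbb P(r_t\to0)>0$. Summing (8) within a block gives $M_n(\eta_t\zeta_t)\le5\sup_{t\ge\min B_n}\|r_t\|$. The variables $M_n(\eta_t\zeta_t)$ are independent, so by the zero-one law they tend to $0$ almost surely. The same then holds for $\tilde\zeta_t=\zeta_t-\zeta_t'$, where $\{\zeta'_t\}$ is an independent copy of $\{\zeta_t\}$. The second Borel–Cantelli lemma yields
$$\sum_n\mathbb P\big(M_n(\eta_t\tilde\zeta_t)>\delta\big)+\sum_t\mathbb P\big(\eta_t\|\tilde\zeta_t\|>\delta\big)<\infty\qquad\text{for all }\delta>0. \tag{9}$$

We next compare $Y$ with the coordinates $\tilde\zeta^{\,i}$ of $\tilde\zeta$. There is $K\ge1$ such that
$$\mathbb P(Y>u)\le K\sum_{i=1}^d\mathbb P\big(K|\tilde\zeta^{\,i}|>u\big)\qquad\text{for all }u>0. \tag{10}$$
To see this, choose $a$ with $\mathbb P(\|\zeta'\|\le a)\ge1/2$ and put $u_0=2(1+\|x^*\|+a)$. Since $\|\zeta\|\ge Y-1-\|x^*\|$, we have $\mathbb P(Y>u)\le2\mathbb P(\|\tilde\zeta\|>u/2)$ for $u\ge u_0$. Since $\zeta$ is not constant, $\mathbb P(\|\tilde\zeta\|>c)\ge c$ for some $c>0$, which covers $u<u_0$. Now (10) follows from $\|\tilde\zeta\|\le\sqrt d\max_i|\tilde\zeta^{\,i}|$.

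By (9) and (10), the first series in (3) converges. For the second, fix $\varepsilon>0$ and set
$$\delta=\frac1{6Kd},\qquad U_{t,i}=\frac{K\eta_t\tilde\zeta^{\,i}_t}{\varepsilon},\qquad \hat U_{t,i}=U_{t,i}\mathbf 1\{|U_{t,i}|\le\delta\},$$
$$\pi_n=2^{-n}+\sum_{i=1}^d\Big\{\mathbb P\big(M_n(U_{t,i})>\delta\big)+\sum_{t\in B_n}\mathbb P(|U_{t,i}|>\delta)\Big\}.$$
Then $\sum_n\pi_n<\infty$ by (9). Integrating (10) gives
$$\mathbb E\cosh\big(s\min\{\eta_tY/\varepsilon,1\}\big)-1\le K\sum_i\Big\{\mathbb E\cosh(s\hat U_{t,i})-1+e^s\,\mathbb P(|U_{t,i}|>\delta)\Big\}.$$
For nonnegative numbers $a_l$ we have $\log(1+K\sum_la_l)\le K\sum_l\log(1+a_l)$. For fixed $i$ the $\hat U_{t,i}$ are independent and symmetric. Therefore
$$L_n(\varepsilon,s)\le K\sum_{i=1}^d\log\mathbb Ee^{sM_n(\hat U_{t,i})}+Ke^s\pi_n. \tag{11}$$

Fix $i$ and write $\hat M=M_n(\hat U_{t,i})$, so that $\mathbb P(\hat M>\delta)\le\pi_n$. We use the stopping argument of Hoffmann-Jørgensen (1974). When the partial sums first exceed $u\ge0$ in modulus, their modulus is at most $u+\delta$. To exceed $u+3\delta$ they must afterwards move by more than $2\delta$. Given the past, this has probability at most $\mathbb P(\hat M>\delta)$. Hence $\mathbb P(\hat M>3m\delta)\le\pi_n^m$ for all integers $m\ge0$.

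Take $s=\log(1/\pi_n)$, which tends to infinity with $n$. Since $3\delta\le1/2$, for large $n$ we get
$$\mathbb Ee^{s\hat M}\le\sum_{m\ge0}e^{3\delta s(m+1)-sm}\le2e^{3\delta s}.$$
By (11), $L_n(\varepsilon,s)\le s/2+Kd\log2+K\le s$ for large $n$. Thus $e^{-s_n(\varepsilon)}\le\pi_n$ for large $n$, and (3) holds.

*Sufficiency.* Assume (3). By Lemma 7, $\eta_t\to0$, so $\sum_{t\in B_n}\eta_t\to1$. Applying the lemma to the entries of $\zeta_t$ and of $\psi_t\otimes\psi_t-C$, we find that almost surely
$$\mu_n:=M_n(\eta_t\zeta_t)\to0,\qquad\sum_{t\in B_n}\eta_t\psi_t\otimes\psi_t\to C. \tag{12}$$
Fix such a sample path and a large $n$. Write $B_n=\{l,\dots,m\}$ and $S_k=\sum_{t=l}^k\eta_t\zeta_t$. By (8),
$$r_{k+1}-S_k=A_k(r_k-S_{k-1})-\eta_k\langle S_{k-1},\psi_k\rangle\psi_k,$$
and consequently
$$\|r_{k+1}-A_k\cdots A_lr_l\|\le4\mu_n,\qquad k\in B_n. \tag{13}$$

A standard persistent excitation argument bounds the product. Take a unit vector $v_l\perp\ker C$, and put $v_{k+1}=A_kv_k$ and $\Delta=\sum_{k\in B_n}\eta_k\langle v_k,\psi_k\rangle^2$. As $\eta_k\le1$, we have $\|v_{m+1}\|^2\le1-\Delta$. The Cauchy–Schwarz inequality gives $\|v_k-v_l\|\le\sqrt{3\Delta}$. So by (12),
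$$\lambda_r/2\le\sum_{k\in B_n}\eta_k\langle v_l,\psi_k\rangle^2\le\big(\sqrt\Delta+3\sqrt\Delta\big)^2=16\Delta .$$
With (13) this gives $\|r_{m+1}\|\le(1-\lambda_r/32)^{1/2}\|r_l\|+4\mu_n$, and $\|r_{k+1}\|\le\|r_l\|+4\mu_n$ inside the block. Since $\mu_n\to0$, we conclude that $r_t\to0$. ■

## 5. Convergence in Hilbert Spaces

Without a spectral gap, a block of steps is no longer a strict contraction, and $\|x_t\|$ may tend to infinity. We shall show instead that convergence is decided by whether the updates $\eta_t\xi_t$ tend to zero, and that in this test $x_t$ can be replaced by $\bar x_t$.

### 5.1 Preliminaries

In this section $\{\eta_t\}$ is nonincreasing and $\eta_t\le Kt^{-\theta}$, where we may take $0<\theta\le1$.

For fixed $(\psi,y)$, the map $x\mapsto x+\operatorname{clip}(\eta_t(y-\langle x,\psi\rangle))\psi$ multiplies the difference of two points by $I-a\eta_t\psi\otimes\psi$ for some $a\in[0,1]$. So this map and its average $\Phi_t$ are nonexpansive. Restarting the clipped mean iteration at a later time from another vector therefore changes it by a bounded sequence. Since $\eta_t\to0$, this does not affect (5). After conditioning on finitely many samples and shifting time, we may thus assume that $\eta_t\le1/2$ for all $t$.

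Let $\Pi_s^T=\prod_{t=s}^T(I-\eta_tC)$ and $\Pi_{T+1}^T=I$. Telescoping the inequality $\|(I-\eta_tC)v\|^2\le\|v\|^2-\eta_t\|C^{1/2}v\|^2$ gives the first bound below, and the second follows from it by duality:
$$\sum_{t=s}^T\eta_t\|C^{1/2}\Pi_{t+1}^Tv\|^2\le\|v\|^2,\qquad\Big\|\sum_{t=s}^T\eta_tC^{1/2}\Pi_{t+1}^Tv_t\Big\|^2\le\sum_{t=s}^T\eta_t\|v_t\|^2. \tag{14}$$

We use three known results. Parts (a) and (b) are Lévy's conditional Borel–Cantelli lemma and Rosenthal's inequality (Hall and Heyde, 1980, Chapter 2). Part (c) is Theorem 3.4 of Pinelis (1994). Here $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

**Lemma 8** *Let the events $E_t$ and the variables $d_t$ depend only on $z_1,\dots,z_t$, with $\mathbb E_td_t=0$.*

*(a) Almost surely, only finitely many $E_t$ occur if and only if $\sum_t\mathbb P_t(E_t)<\infty$.*

*(b) For real $d_t$ and $k\ge2$, with a constant $c_k$ depending only on $k$,*
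$$\Big\|\sum_{t\le T}d_t\Big\|_k\le c_k\Big\|\sum_{t\le T}\mathbb E_td_t^2\Big\|_{k/2}^{1/2}+c_k\Big(\sum_{t\le T}\mathbb E|d_t|^k\Big)^{1/k}.$$

*(c) If $d_t\in H$, $\|d_t\|\le a$ and $\sum_{t\le T}\mathbb E_t\|d_t\|^2\le V$ almost surely, then for $\varepsilon>0$,*
$$\mathbb P\Big(\max_{j\le T}\Big\|\sum_{t\le j}d_t\Big\|\ge\varepsilon\Big)\le2\Big(\frac{eV}{a\varepsilon}\Big)^{\varepsilon/a}.$$

### 5.2 Bounding the Fluctuation

The random part of the iterate may have a large norm. The next lemma shows that its effect on the next update is nevertheless small.

**Lemma 9** *Let $w_1=0$ and*
$$w_{t+1}=(I-\eta_tC)w_t+\phi_t\psi_t-\mathbb E_t[\phi_t\psi_t],$$
*where $\phi_t$ is a real function of $z_1,\dots,z_t$ with $|\phi_t|\le1+\eta_t|\langle w_t,\psi_t\rangle|$. Then for $k=4/\theta$,*
$$\sum_t\mathbb E\big|\eta_t\langle w_t,\psi_t\rangle\big|^k<\infty .$$
*In particular, $\eta_t\langle w_t,\psi_t\rangle\to0$ almost surely.*

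**Proof** Let $\nu_t=\eta_t\sup_{\|v\|\le1}\|\langle w_t,v\rangle\|_k$ and $N_T=1+\max_{t\le T}\nu_t$. These are finite, since each $w_t$ is a bounded random vector.

Fix $T$ and $\|v\|\le1$, and put $v_t=\Pi_{t+1}^Tv$. Then $\langle w_{T+1},v\rangle=\sum_{t\le T}d_t$, where
$$d_t=\phi_t\langle\psi_t,v_t\rangle-\mathbb E_t[\phi_t\langle\psi_t,v_t\rangle].$$
Since $\psi_t$ is independent of $z_1,\dots,z_{t-1}$,
$$\mathbb E_td_t^2\le\int\big(1+\eta_t|\langle w_t,\psi\rangle|\big)^2\langle\psi,v_t\rangle^2\,d\rho_X(\psi).$$
Minkowski's integral inequality gives $\|\mathbb E_td_t^2\|_{k/2}\le N_T^2\|C^{1/2}v_t\|^2$. Fubini's theorem and $|\langle\psi,v_t\rangle|\le1$ give $\mathbb E|d_t|^k\le2^kN_T^k\|C^{1/2}v_t\|^2$.

By (14) and the monotonicity of the steps, $\sum_{t\le T}\|C^{1/2}v_t\|^2\le1/\eta_T$. Lemma 8(b) now yields
$$\nu_{T+1}\le\eta_{T+1}c_kN_T\big(\eta_T^{-1/2}+2\eta_T^{-1/k}\big)\le3c_k\sqrt{\eta_T}\,N_T .$$
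Once $3c_k\sqrt{\eta_T}\le1/2$, we have $N_{T+1}\le\max\{N_T,2\}$. So $N_T$ is bounded and $\nu_t=O(t^{-\theta/2})$. By the independence of $w_t$ and $\psi_t$, we get $\mathbb E|\eta_t\langle w_t,\psi_t\rangle|^k\le\nu_t^k=O(t^{-2})$. ■

### 5.3 Vanishing Updates Imply Convergence

**Proposition 10** *If $\sum_t\eta_t=\infty$ and $\eta_t\xi_t\to0$ almost surely, then $\mathcal R(x_t)\to0$ almost surely.*

**Proof** *Step 1: a subsequence converges.* For $x\in H$, (7) gives $2\langle x_t-x,\mathbb E_t[\xi_t\psi_t]\rangle\le\mathcal R(x)-\mathcal R(x_t)$. With $\eta_t\le1/2$ it follows that
$$\mathbb E\|x_{t+1}-x\|^2\le\mathbb E\|x_t-x\|^2+\eta_t\mathcal R(x)-\tfrac12\eta_t\mathbb E\mathcal R(x_t)+\eta_t^2\mathcal E(f_{\mathcal H}).$$
Sum over $t\le T$ and divide by $\tau_T$. This shows $\liminf_t\mathbb E\mathcal R(x_t)\le2\mathcal R(x)$. Since $\inf_x\mathcal R(x)=0$, Fatou's lemma gives $\liminf_t\|u_t\|=0$ almost surely.

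*Step 2: the truncated noise.* Fix $0<\varepsilon\le1/10$. Put $\delta=\varepsilon\theta/8$ and $Q=\mathcal E(f_{\mathcal H})+1$, and define
$$\xi_t'=\xi_t\mathbf 1\{\|u_t\|\le1,\ \eta_t|\xi_t|\le\delta\},\qquad\chi_t'=\xi'_t\psi_t-\mathbb E_t[\xi'_t\psi_t],$$
$$\gamma_t=\mathbb E_t\big[\xi_t\psi_t\mathbf 1\{\|u_t\|\le1,\ \eta_t|\xi_t|>\delta\}\big].$$
Then $\eta_t\|\chi_t'\|\le2\delta$, $\mathbb E_t\|\chi_t'\|^2\le Q$ and $\|\gamma_t\|^2\le Q\,\mathbb P_t(\eta_t|\xi_t|>\delta)$. By Lemma 8(a), $\sum_t\|\gamma_t\|^2<\infty$ almost surely.

Let $\omega_1=0$ and $\omega_{t+1}=(I-\eta_tC)\omega_t+\eta_tC^{1/2}\chi_t'$. We claim that almost surely
$$\|\omega_t\|\le4\varepsilon\quad\text{for all large }t. \tag{15}$$
Put $t_n=\max B_n$. Since $\eta_t\le1/2$, we have $n-1/2<\tau_{t_n}\le n$ and $\sum_{t\in B_n}\eta_t\le2$. If $t\in B_j$ with $j\le n$, then $t\ge j$, so $\eta_t\le Kj^{-\theta}$. Moreover
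$$\|C^{1/2}\Pi_{t+1}^{t_n}\|^2\le\sup_{0\le\lambda\le1}\lambda e^{-2\lambda(\tau_{t_n}-\tau_t)}\le\frac1{1+2(\tau_{t_n}-\tau_t)}\le\frac1{n-j+1}.$$
Hence the conditional variances of the terms of $\omega_{t_n+1}=\sum_{t\le t_n}\eta_tC^{1/2}\Pi_{t+1}^{t_n}\chi_t'$ add up to at most
$$2KQ\sum_{j=1}^n\frac{j^{-\theta}}{n-j+1}=O(n^{-\theta/2}).$$
For the sums $S_t=\sum_{j=t_n+1}^t\eta_jC^{1/2}\chi_j'$ with $t\in B_{n+1}$, the corresponding total is at most $2KQn^{-\theta}$.

Apply Lemma 8(c) with $a=2\delta$, so that $\varepsilon/a=4/\theta$. Outside an event of probability $O(n^{-2})$, we have $\|\omega_{t_n+1}\|\le\varepsilon$ and $\max_{t\in B_{n+1}}\|S_t\|\le\varepsilon$. The identity
$$\omega_{t+1}-S_t=(I-\eta_tC)(\omega_t-S_{t-1})-\eta_tCS_{t-1}$$
then gives $\|\omega_{t+1}\|\le4\varepsilon$ for all $t\in B_{n+1}$. The Borel–Cantelli lemma proves (15).

*Step 3: removing the truncation.* On almost every path we can choose $s$ such that $\|u_s\|\le\varepsilon$, $\sum_{t\ge s}\|\gamma_t\|^2\le\varepsilon^2$, and, for all $t\ge s$, both $\eta_t|\xi_t|\le\delta$ and $\|\omega_t\|\le4\varepsilon$.

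Suppose that $\|u_t\|\le1$ for $s\le t\le T$. Then $\chi_t=\chi_t'-\gamma_t$ for these $t$, and (7) gives
$$u_{T+1}=\omega_{T+1}+\Pi_s^T(u_s-\omega_s)-\sum_{t=s}^T\eta_tC^{1/2}\Pi_{t+1}^T\gamma_t .$$
By (14), $\|u_{T+1}\|\le4\varepsilon+5\varepsilon+\varepsilon=10\varepsilon\le1$. By induction this holds for all $T\ge s$. Letting $\varepsilon\to0$ along a sequence finishes the proof. ■

### 5.4 The Criterion

**Proof of Theorem 4** Put $\bar\xi_t=y_t-\langle\bar x_t,\psi_t\rangle$. These variables are independent. By the two Borel–Cantelli lemmas, the event $\{\eta_t\bar\xi_t\to0\}$ has probability one if (5) holds and probability zero otherwise.

*Necessity.* Let $\Omega_0=\{\mathcal R(x_t)\to0\}$. In view of Lemma 6, it suffices to show that $\eta_t\bar\xi_t\to0$ almost surely on $\Omega_0$.

Put $a_t=\eta_t\xi_t$. By (4), $\kappa|a_t|\le\|u_{t+1}-u_t\|$, so $a_t\to0$ on $\Omega_0$. Define $w_t$ as in Lemma 9 with $\phi_t=\operatorname{clip}(a_t)$, and set $b_t=\eta_t\langle w_t,\psi_t\rangle$ and $\tilde x_t=x_t-w_t$. Whenever $|a_t|\le1$,
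$$\tilde x_{t+1}=\tilde x_t+\mathbb E_t[(\operatorname{clip}(a_t)+b_t)\psi_t],\qquad\text{while}\qquad\Phi_t(\tilde x_t)=\tilde x_t+\mathbb E_t[\operatorname{clip}(a_t+b_t)\psi_t].$$
The quantity $|\operatorname{clip}(a)+b-\operatorname{clip}(a+b)|$ is at most $|b|$, and it vanishes when $|a|,|b|\le1/2$. So on $\Omega_0$, for all large $t$,
$$\|\tilde x_{t+1}-\Phi_t(\tilde x_t)\|\le\mathbb P_t(|a_t|>1/2)+\mathbb E_t|2b_t|^{4/\theta}.$$
By Lemmas 8(a) and 9, the right side is summable almost surely on $\Omega_0$. As $\Phi_t$ is nonexpansive, $\sup_t\|\tilde x_t-\bar x_t\|<\infty$ there. Therefore
$$\eta_t\bar\xi_t=a_t+b_t+\eta_t\langle\tilde x_t-\bar x_t,\psi_t\rangle\to0\quad\text{almost surely on }\Omega_0 .$$

*Sufficiency.* Assume (5) and $\sum_t\eta_t=\infty$. Put $\bar a_t=\operatorname{clip}(\eta_t\bar\xi_t)$ and apply Lemma 9 with $\phi_t=\bar a_t-\eta_t\langle w_t,\psi_t\rangle$. The recursion there becomes
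$$w_{t+1}=A_tw_t+\bar a_t\psi_t-\mathbb E[\bar a_t\psi_t].$$
Hence $D_t=x_t-\bar x_t-w_t$ satisfies
$$D_{t+1}=A_tD_t+(\eta_t\bar\xi_t-\bar a_t)\psi_t .$$
Almost surely the last term vanishes for all large $t$, so $\sup_t\|D_t\|<\infty$. It follows that
$$\eta_t\xi_t=\eta_t\bar\xi_t-\eta_t\langle w_t,\psi_t\rangle-\eta_t\langle D_t,\psi_t\rangle\to0$$
almost surely, and Proposition 10 applies. ■

## 6. The Critical Exponent

The mechanism behind (6) is as follows. After $t$ steps, the iterate can be almost as large as $\tau_t^{(1-\beta)/2}$ in a direction that contributes little to the error. A rare measurement can transfer a fraction of order $\eta_t$ of this into a direction that contributes much. The next construction makes this precise.

**Proposition 11** *Let $\dim H=\infty$ and $0\le\beta<1$. Let $\{\eta_t\}$ be nonincreasing with $t\eta_t^{(3-\beta)/(1-\beta)}$ unbounded. Then there is a compactly supported $\rho\in\mathcal P(\infty,\beta)$ with $|y|\le1$ and $f_{\mathcal H}=f_\rho$ such that $\mathbb P(\mathcal R(x_t)\to0)=0$ for every $x_1$. It can be chosen noisy or noise-free.*

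**Proof** *Construction.* For an integer $T_j\ge j2^{j+2}$, $j\in\mathbb N$, put
$$h_j=\eta_{2T_j},\quad\epsilon_j=\frac{h_j}{8j},\quad\delta_j=\frac1{2j},\quad p_j=2^{-j-2}\epsilon_j^{2\beta/(1-\beta)},\quad q_j=\frac j{T_j}.$$
By the hypothesis and monotonicity, we can choose $T_j$ so that
$$T_jp_jh_j\epsilon_j^2=2^{-j-2}(8j)^{-2/(1-\beta)}\,T_jh_j^{(3-\beta)/(1-\beta)}\ge j. \tag{16}$$
Take orthonormal vectors $e_0,e_1,e_1',e_2,e_2',\dots$ and define the unit vectors
$$a_j=\sqrt{1-\epsilon_j^2}\,e_0+\epsilon_je_j,\qquad b_j=\sqrt{1-2\delta_j^2}\,e_0+\delta_j(e_j+e_j').$$
Let $(\psi,y)$ equal $(a_j,1)$ with probability $p_j$ and $(b_j,0)$ with probability $q_j$. With the remaining probability, which is at least $1/2$, let $\psi=e_0$. There take $y=0$ for a noise-free example, or a symmetric random sign for a noisy one. The support is compact because $a_j,b_j\to e_0$.

*Approximation error.* For $v_j=(e_j-e_j')/\epsilon_j$, the function $f_{v_j}$ equals $1$ at $a_j$ and vanishes on the rest of the support. Thus $f_\rho=\sum_jf_{v_j}\in\mathcal H$. Testing with finite sums of the $v_j$ gives
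$$\lambda^{-\beta}\mathcal D(\lambda)\le\sum_j\lambda^{-\beta}\min\{p_j,\,2\lambda\epsilon_j^{-2}\}.$$
The $j$-th term tends to $0$ with $\lambda$, and it is at most $p_j^{1-\beta}(2\epsilon_j^{-2})^\beta=2^{\beta-(j+2)(1-\beta)}$. By dominated convergence, $\mathcal D(\lambda)=o(\lambda^\beta)$.

*Divergence.* Let $E_j$ be the event that

1. $a_j$ is drawn at least $T_jp_j/2$ times in $[1,T_j]$;
2. $b_j$ is drawn at most $4j$ times in $[1,2T_j]$;
3. $b_j$ is drawn at least once in $(T_j,2T_j]$.

These three counts are binomial with means $T_jp_j\ge j$, $2j$ and $j$. By Chebyshev's inequality $\mathbb P(E_j)\to1$. So almost surely infinitely many $E_j$ occur. Fix such a path and suppose that $\mathcal R(x_t)\to0$ on it.

Put $\alpha_t=\langle x_t,e_0\rangle$. Since $\mathcal R(x_t)\ge\alpha_t^2/2$, we have $\alpha_t\to0$. Every point of the support of $\rho_X$ has $e_0$-coordinate at least $1/\sqrt2$, so $\eta_t|\xi_t|\le\sqrt2\,|\alpha_{t+1}-\alpha_t|\to0$. Choose $t_*$ such that
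$$|\alpha_t|\le1/4\quad\text{and}\quad\eta_t|\xi_t|\le1\qquad\text{for }t\ge t_*. \tag{17}$$
Take a large $j$ for which $E_j$ occurs and neither $a_j$ nor $b_j$ is drawn before $t_*$.

Consider $V_t=\max\{0,\ 3/(4\epsilon_j)-\langle x_t,e_j\rangle\}$ for $t\le2T_j$. At a draw of $a_j$ we have $\xi_t\ge3/4-\epsilon_j\langle x_t,e_j\rangle$, and hence
$$V_{t+1}\le(1-\eta_t\epsilon_j^2)V_t\le(1-h_j\epsilon_j^2)V_t.$$
Such a draw leaves $\langle x_t,e_j'\rangle$ unchanged. By (17), a draw of $b_j$ changes each of $\langle x_t,e_j\rangle$ and $\langle x_t,e_j'\rangle$ by at most $\delta_j$, and so by at most $4j\delta_j=2$ in total. Other draws change neither coordinate. By (16), for $T_j<t\le2T_j$,
$$V_t\le e^{-j/2}\Big(\frac3{4\epsilon_j}+\|x_1\|\Big)+2,\qquad|\langle x_t,e_j'\rangle|\le\|x_1\|+2 .$$
Since $\epsilon_j\to0$, for large $j$ this gives $\langle x_t,e_j+e_j'\rangle\ge1/(2\epsilon_j)$. At a time $t\in(T_j,2T_j]$ when $b_j$ is drawn, we therefore have
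$$\eta_t|\xi_t|=\eta_t|\langle x_t,b_j\rangle|\ge h_j\Big(\frac{\delta_j}{2\epsilon_j}-\frac14\Big)=2-\frac{h_j}4\ge\frac32 .$$
This contradicts (17). ■

**Proof of Theorem 5** *Necessity.* Fix a unit vector $e_0$. If $\psi=e_0$ and $y\in L^p$ is symmetric, then $f_{\mathcal H}=0$ and $\rho\in\mathcal P(p,\beta)$. Taking $y=\pm1$ and applying Lemma 6 shows that $\sum_t\eta_t=\infty$ is necessary.

Suppose next that $p<\infty$ and $t\eta_t^p$ is unbounded. Choose $T_j\ge2^j$ with $T_j\eta_{T_j}^p\ge2^j$. Let $\psi=e_0$ and let $y$ be symmetric, with the law of $|y|$ obtained by placing mass $1/T_j$ at $1/\eta_{T_j}$ for each $j$ and the remaining mass at $0$. Then $\mathbb E|y|^p\le1$. By monotonicity,
$$\sum_t\mathbb P(\eta_t|y|\ge1)\ge\sum_jT_j\cdot\frac1{T_j}=\infty .$$
So $\eta_t|y_t|\ge1$ infinitely often, almost surely. With $\alpha_t=\langle x_t,e_0\rangle$ we have $\eta_ty_t=\alpha_{t+1}-(1-\eta_t)\alpha_t$. Hence $\mathcal R(x_t)=\alpha_t^2$ does not tend to $0$.

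The necessity of $\eta_t=O(t^{-(1-\beta)/(3-\beta)})$ and the last assertion of the theorem are Proposition 11.

*Sufficiency.* Write $\theta=\theta^*\in(0,1/2]$ and let $\eta_t\le Kt^{-\theta}$. As in Section 5.1, we may assume $\eta_t\le1/2$. We verify (5) by comparing $\bar x_t$ with $m_t=\mathbb Ex_t$. For any $x\in H$,
$$m_{T+1}-x=\Pi_1^T(x_1-x)+\sum_{t=1}^T\eta_tC^{1/2}\Pi_{t+1}^T(g-C^{1/2}x).$$
By (14), $\|m_{T+1}\|\le\|x_1\|+2\|x\|+\sqrt{\tau_T\mathcal R(x)}$. Put $\lambda=(2KT^{1-\theta})^{-1}$, so that $\tau_T\le1/\lambda$. Applying the Cauchy–Schwarz inequality and minimizing over $x$ gives
$$\|m_{T+1}\|\le\|x_1\|+\sqrt{5\mathcal D(\lambda)/\lambda}=o\big(T^{(1-\theta)(1-\beta)/2}\big).$$
The inequality $\theta\ge(1-\beta)/(3-\beta)$ is equivalent to $(1-\theta)(1-\beta)/2\le\theta$. Hence $\eta_t\|m_t\|\to0$.

Once $\eta_t\|m_t\|\le1/2$, we have
$$\|m_{t+1}-\Phi_t(m_t)\|\le\mathbb E\max\{0,\ \eta_t|y-\langle m_t,\psi\rangle|-1\}\le\mathbb E\big[Kt^{-\theta}|y|\,\mathbf 1\{t^\theta<2K|y|\}\big].$$
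The sum of the right side over $t$ is at most $\mathbb E(2K|y|)^{1/\theta}$, which is finite because $1/\theta\le p$. Since $\Phi_t$ is nonexpansive, $\|\bar x_t-m_t\|$ is bounded, and so $\eta_t\|\bar x_t\|\to0$.

For large $t$, the $t$-th term of (5) is therefore at most $\mathbb P(2K|y|>\varepsilon t^\theta)$. This is summable, again because $\mathbb E|y|^{1/\theta}<\infty$. The sufficiency part of Theorem 4 completes the proof. ■

## 7. Discussions

Under the hypotheses of Lin and Zhou (2015), Theorem 2 settles almost sure convergence for all step sizes. Theorems 4 and 5 show what changes with general kernels. Even bounded, noise-free data can produce arbitrarily large residuals at rare points, and a nonincreasing schedule must decay at least like $t^{-1/3}$ to control them for every problem.

Our infinite-dimensional results assume nonincreasing steps, and Theorem 4 also assumes some polynomial decay. We do not have a criterion for arbitrary sequences in infinite dimension. We have also not studied almost sure rates, and it would be interesting to know how they deteriorate as the decay exponent approaches $\theta^*$.
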